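# Asynchronous Multi-Agent Bandits with Unobserved Collisions: The Optimal Trade-off between Regret and Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ cooperating agents that play $K$ Bernoulli arms for a known number $T$ of time slots. An oblivious adversary decides which agents are active in each slot. Active agents that pull the same arm receive zero and are not told why. Regret is measured against the best fixed assignment of agents to arms, in which agents may share an arm. The agents have a common clock and random seed. Between slots, active or not, they may send a total of $S$ messages in expectation. For every fixed $M\ge5$ and $K\ge2$, we prove that the minimax regret is
$$\widetilde\Theta\Big(\sqrt T+\frac{T^{2/3}}{(S+1)^{1/3}}\Big).$$
Thus sublinear regret needs no messages, a constant number of messages does not improve the exponent $2/3$, and the centralized rate $\sqrt T$ takes $\widetilde\Theta(\sqrt T)$ messages. Synchronous agents are known to reach the rate $\sqrt T$ with none. Our upper bounds come from a fully distributed algorithm and a leader-coordinated algorithm built on it. They hold for all $M\ge2$, with a factor $K^{M/3}$ that disappears when $S\ge\sqrt T$. The lower bound holds even if the reward means are known.

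**Additional Key Words and Phrases:** Multi-Player Bandits, Asynchronous Agents, Collisions, Communication Lower Bounds

## 1 INTRODUCTION

In a cooperative multi-agent bandit, $M$ agents repeatedly choose among $K$ arms with unknown rewards and try to maximize their total reward. Much of the theory assumes that every agent acts in every time slot. Wang et al. [20] study the asynchronous model, AMA2B, in which an adversary chooses the active agents. They give algorithms whose regret is close to the synchronous optimum and whose communication does not grow with the horizon.

Their model has no collisions: agents that pull the same arm do not harm one another. Two of their motivating applications, cognitive radio and edge computing, can violate this assumption. Wang et al. point this out and suggest, without analysis, that their algorithms can be adapted by spreading the agents over the best arms. They also ask for stronger communication lower bounds in the asynchronous setting.

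There is reason to expect that collisions add little cost. Synchronous agents can signal through deliberate collisions [5], and they reach regret $\widetilde O(\sqrt T)$ with no messages even when collisions are not announced [12]. So asynchrony alone needs few messages, and collisions alone need none. This leads to our question:

*How many messages do agents need when activation is arbitrary and collisions destroy rewards, and what regret can they achieve with fewer?*

### 1.1 Overview of Technical Challenges

Without messages, two agents can influence each other only in a slot in which both are active. The adversary may make such slots rare, or stop providing them altogether. A sender does not know whether anyone is listening, and a listener cannot tell a collision from an unlucky reward. No protocol can therefore guarantee to deliver a statistic or to reach agreement. Yet the best assignment depends on the joint activity of all agents.

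With messages, the challenge is to combine the two means of coordination. Fixing the assignment between $S$ meetings suggests regret $T/S$, which is no better than $T^{2/3}$ until $S$ exceeds $T^{1/3}$. The true regret at $S=T^{1/3}$ is about $T^{5/9}$. To reach it, agents must keep learning between meetings without paying the full cost of learning each time.

A lower bound must cover every way of signaling through collisions. This includes signals too weak to decode, which can still bias a decision in a useful direction.

### 1.2 Contributions

Let $R^*(T,S)$ be the minimax regret with $S$ expected messages in the model of §2: an oblivious schedule, unobserved collisions, a known horizon, a common clock and seed, and the best fixed assignment as benchmark.

**Theorem 1.** *For all integers $M\ge5$, $K\ge2$, $T\ge2$ and $S\ge0$,*
$$\frac1{1700}\max\Big\{\sqrt T,\ \frac{T^{2/3}}{(S+1)^{1/3}}\Big\}\ \le\ R^*(T,S)\ \le\ \mathrm{poly}(M,K,\log T)\Big(\sqrt T+\frac{K^{M/3}\,T^{2/3}}{(S+1)^{1/3}}\Big).$$
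*The upper bound holds for all $M\ge2$.*

First, we give a fully distributed algorithm, `Tacit`, that sends no messages (§3). Each agent keeps its own distribution over assignments. Disagreement is penalized only between agents that are active together, and a single slot of feedback gives an unbiased estimate of the penalty's gradient. No connectivity assumption on the schedule is needed.

Second, we give a leader-coordinated algorithm, `Margin`, that runs `Tacit` between meetings (§4). The leader recommends an assignment and delays the next meeting in proportion to that assignment's lead over the runner-up.

Third, we prove the matching lower bound (§5). In our instance, two pairs of agents gain only if both make the right choice. This coordination requirement makes weak signals unprofitable.

**Table 1.** Regret and communication for fixed $M$ and $K$. The lower bounds in the last three rows need $M\ge5$.

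| Activation | Collisions | Messages | Regret |
|---|---|---|---|
| Arbitrary | None | Independent of $T$ | $O(\log T)$, gap-dependent [20] |
| Synchronous, $M<K$ | Unobserved | $0$ | $\widetilde O(\sqrt T)$ [12] |
| Arbitrary | Unobserved | $0$ or $O(1)$ | $\widetilde\Theta(T^{2/3})$ (Thm. 1) |
| Arbitrary | Unobserved | $1\le S\le\sqrt T$ | $\widetilde\Theta(T^{2/3}S^{-1/3})$ (Thm. 1) |
| Arbitrary | Unobserved | $S\ge\sqrt T$ | $\widetilde\Theta(\sqrt T)$ (Thm. 1) |

### 1.3 Related Works

Table 1 lists the closest results. Without collisions, arbitrary activation is studied in [9, 20]. The communication lower bound discussed in [20] is the synchronous $\Omega(M)$ bound of [21], which does not grow with $T$.

For synchronous agents, unobserved collisions are analyzed in [17] for stochastic rewards and in [6] for adversarial rewards. Bubeck et al. [6] conjectured a $T^{2/3}$ barrier for adversarial rewards without shared randomness, and Gan [12] refuted it. Theorem 1 shows that asynchrony creates such a barrier, even with stochastic rewards and shared randomness.

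For asynchronous agents with collisions, the works [2, 4, 18] assume independent random activations. Like us, they compare with the best fixed assignment. Arroues-Paykin et al. [2] prove that computing this assignment is NP-hard when activation rates differ, and they leave decentralized learning in that case open. Our regret bounds cover that case, with computation exponential in $M$. Fan et al. [11] let each agent be active during one interval and observe collisions. They need no common clock and use a time-varying benchmark, so their result and ours are incomparable. We know of no earlier sublinear bound for arbitrary schedules with unobserved collisions and no messages.

We borrow several tools:

- `Tacit` uses the Prod update [8] relative to a baseline [10, 19], correlated sampling [7, 16], and an $\ell_1$ consensus penalty with sign updates [3, 23]. Random hashes are also sent through collisions in [12].
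- `Margin` uses a perturbed leader [14]. Kanade et al. [15] combine such a leader with a second learner inside blocks.
- The lower bound uses blocks with random signs, as in bounds for limited switching [1, 13]. Its agreement argument is in the spirit of Witsenhausen [22].

## 2 MODEL

There are $M\ge2$ labeled agents and $K\ge2$ arms $\mathcal K=\{1,\dots,K\}$. Arm indices are added modulo $K$. In slot $t\in\{1,\dots,T\}$, with $T\ge2$, arm $k$ has an independent Bernoulli reward $X_k(t)$ of unknown mean $\mu_k\in[0,1]$. Before play, an adversary fixes nonempty sets $A_1,\dots,A_T$ of *active* agents. The agents know $M$, $K$, $T$ and the current slot. They share a random seed that is independent of the schedule. Distributing such a seed would take $M-1$ initial messages.

An *assignment* is an element of $\Pi=\mathcal K^M$. For $\pi\in\Pi$, let
$$\chi_t^{(m)}(\pi)=\mathbb 1\{m\in A_t\text{ and }\pi(j)\ne\pi(m)\text{ for all }j\in A_t\setminus\{m\}\}.$$
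Slot $t$ has three stages.

1. Agents may exchange messages of any length, based on what they observed before slot $t$. As in [20], an agent need not be active to communicate.
2. Each agent $m$ selects an arm $a_t(m)$, which it pulls if it is active.
3. Agent $m$ observes only whether it was active and its reward $Y_t^{(m)}=X_{a_t(m)}(t)\,\chi_t^{(m)}(a_t)$.

A pull with $\chi_t^{(m)}(a_t)=1$ is called *clean*.

**Objective.** For $\theta\in[0,1]^K$, define
$$r_t^{(m)}(\pi;\theta)=\theta_{\pi(m)}\chi_t^{(m)}(\pi),\qquad f_t(\pi;\theta)=\sum_m r_t^{(m)}(\pi;\theta).$$
Each arm has at most one clean pull per slot, so $0\le f_t(\pi;\theta)\le\sum_k\theta_k$. The regret is
$$R(T)=\max_{\pi\in\Pi}\sum_{t=1}^Tf_t(\pi;\mu)-\mathbb E\sum_{t=1}^Tf_t(a_t;\mu).$$
If all agents are always active and $M\le K$, this is the usual comparison with the top $M$ arms. In general, the benchmark lets agents that are seldom active together share a good arm.

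Let $C(T)$ be the expected number of point-to-point messages. We define $R^*(T,S)$ as the infimum of the worst-case regret over algorithms with $C(T)\le S$ for all means and schedules. The notations $\widetilde O$ and $\widetilde\Theta$ treat $M$ and $K$ as fixed and hide powers of $\log T$.

Throughout, we write
$$N=K^M,\quad L=\lceil\log_2(NT)\rceil,\quad J=1+4M(M-1)L,\quad D=MJ(L+2)+K,\quad \nu=\frac1K\sum_k\mu_k .$$

## 3 FULLY DISTRIBUTED ALGORITHM

We describe `Tacit` in §3.1 and analyze it in §3.2.

**Design challenges and key ideas.** Give each agent $m$ a distribution $p^{(m)}$ on $\Pi$. With correlated sampling, the team's expected reward in slot $t$ is at least
$$\sum_m\langle p^{(m)},r_t^{(m)}\rangle-\text{const}\cdot\sum_{m,j\in A_t}\|p^{(m)}-p^{(j)}\|_1 .$$
This expression is concave and involves only the active agents. It equals $f_t(\pi)$ when every distribution is the point mass at $\pi$. So the agents can compete with every $\pi$ by local gradient steps, provided they can estimate the gradient. For the penalty term, this means estimating the sign of $p^{(m)}(\pi)-p^{(j)}(\pi)$ when $j$ is active, and zero when it is not.

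### 3.1 `Tacit`: Learning without Messages

The algorithm runs for $n\le T$ consecutive slots. Its other inputs are an *anchor* $\pi_0\in\Pi$, an integer $c\ge1$, and a table $W\in[0,1]^{K\times K}$. The table determines the arm values that the algorithm optimizes:
$$\theta_k=\frac1K\sum_{k'}W(k,k')\mu_{k'}\ \le\ \nu. \tag{1}$$
The identity table gives $\theta=\mu/K$. Other tables are needed in §4. The *code* of a number $p\in(0,1)$ is $\lfloor2^Lp\rfloor$, written with $L$ bits, most significant first.

**Algorithm 1: `Tacit`$(n,\pi_0,c,W)$**

If $c=1$ or $n<Nc^2$, play $\pi_0$ in every slot. Otherwise set $\varepsilon=Nc^2/n$. Every agent starts with $p^{(m)}(\pi)=1/(NT)$ for $\pi\ne\pi_0$ and puts the remaining mass on $\pi_0$.

In each slot, set $z^{(m)}=0\in\mathbb R^\Pi$ for all $m$. Then perform one of the following steps, making all draws from the shared seed.

- **Play** (probability $1-\varepsilon$). Draw independent standard exponential variables $e(\pi)$, $\pi\in\Pi$. Agent $m$ computes $\pi^{(m)}=\arg\min_\pi e(\pi)/p^{(m)}(\pi)$ and selects $\pi^{(m)}(m)$.
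- **Value probe** (probability $\varepsilon/J$). Draw $\rho\in\Pi$ and $k\in\mathcal K$ uniformly and independently. Each agent $m$ selects $\rho(m)+k$ and sets
$$z^{(m)}(\rho)=W\big(\rho(m),\rho(m)+k\big)\,Y^{(m)}.$$
- **Comparison probe** (probability $\varepsilon(J-1)/J$). Draw, uniformly and independently, $\rho\in\Pi$, $k\in\mathcal K$, an ordered pair $(m,j)$ of distinct agents, a level $l\in\{1,\dots,L\}$, and a function $h:\{0,1\}^l\to\{-1,1\}$. Let $x$ and $y$ be the first $l$ bits of the codes of $p^{(m)}(\rho)$ and $p^{(j)}(\rho)$. Let $x'$ be $x$ with its last bit flipped. Agent $m$ selects $k$. Agent $j$ selects $k$ if $h(y)=-1$, and $k+1$ otherwise. All other agents select $k+1$. Agent $m$ sets
$$z^{(m)}(\rho)=-(2x_l-1)\,h(x')\,Y^{(m)}.$$

Finally, each agent multiplies $p^{(m)}(\pi)$ by $1+\big(z^{(m)}(\pi)-z^{(m)}(\pi_0)\big)/c$ for every $\pi$, and normalizes.

Each vector $z^{(m)}$ has at most one nonzero entry, which lies in $[-1,1]$. The multipliers therefore lie in $[1/2,3/2]$, and all probabilities stay in $(0,1)$. An inactive agent has $z^{(m)}=0$ and does nothing.

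### 3.2 Theoretical Analysis of `Tacit`

A subscript $t$ denotes the value used in slot $t$, and $\mathbb E_t$ denotes expectation given all earlier slots. Define
$$s_t^{(m,j)}(\pi)=\operatorname{sgn}\big(\lfloor2^Lp_t^{(m)}(\pi)\rfloor-\lfloor2^Lp_t^{(j)}(\pi)\rfloor\big),$$
with $\operatorname{sgn}(0)=0$, and
$$g_t^{(m)}(\pi)=r_t^{(m)}(\pi;\theta)-2\nu\,\mathbb 1\{m\in A_t\}\sum_{j\in A_t}s_t^{(m,j)}(\pi).$$
The probes estimate this vector, although no agent knows $\nu$ or $A_t$.

**Lemma 2.** *If $c\ge2$ and $n\ge Nc^2$, then $\mathbb E_t\,z_t^{(m)}=\frac{\varepsilon}{JN}\,g_t^{(m)}$ for every agent and slot.*

The proof is in Appendix A.1. The main guarantee of `Tacit` treats the anchor differently from all other assignments.

**Theorem 3.** *For all means, all schedules and every $\pi\in\Pi$, the $n$ slots of `Tacit`$(n,\pi_0,c,W)$ satisfy*
$$\sum_tf_t(\pi;\theta)-\mathbb E\sum_tf_t(a_t;\theta)\ \le\ \nu KNc^2\,\mathbb 1\{c\ge2\}+D+\frac{Dn}{c}\,\mathbb 1\{\pi\ne\pi_0\}. \tag{2}$$
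*In particular, take $n=T$, any anchor, the identity table and $c=\max\{1,\lfloor(T/N)^{1/3}\rfloor\}$. Then*
$$C(T)=0\qquad\text{and}\qquad R(T)\le4KD\,N^{1/3}T^{2/3}. \tag{3}$$

**Role of the anchor.** The bound on the regret against $\pi_0$ does not depend on $n$. In §4, the leader will choose $n$ so that the last term of (2) is covered by the anchor's existing lead.

#### 3.2.1 Detailed Proof of Theorem 3

If $c=1$, the left side of (2) is at most $Kn\,\mathbb 1\{\pi\ne\pi_0\}$. If $c\ge2$ and $n<Nc^2$, it is at most $\nu Kn\le\nu KNc^2$. Both cases give (2). Assume from now on that $c\ge2$ and $n\ge Nc^2$, and omit the argument $\theta$.

**Step 1. Evaluate the comparator.** Since $s_t^{(m,j)}=-s_t^{(j,m)}$, the penalty terms cancel:
$$\sum_mg_t^{(m)}(\pi)=f_t(\pi). \tag{4}$$

**Step 2. Lower bound the team's reward.** In a play slot, $\pi^{(m)}$ has law $p_t^{(m)}$, and
$$\mathbb P\big(\pi^{(m)}\ne\pi^{(j)}\big)\le\|p_t^{(m)}-p_t^{(j)}\|_1 . \tag{5}$$
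Appendix A.2 proves this standard fact.

Let $m\in A_t$. If $\pi^{(j)}=\pi^{(m)}$ for every $j\in A_t$, then $r_t^{(m)}(a_t)=r_t^{(m)}(\pi^{(m)})$. Otherwise these two numbers differ by at most $\nu$, by (1). The expectation of $f_t(a_t)$ in a play slot is therefore at least
$$P_t:=\sum_m\langle p_t^{(m)},r_t^{(m)}\rangle-\nu\sum_{m,j\in A_t}\|p_t^{(m)}-p_t^{(j)}\|_1,$$
where the last sum is over ordered pairs. Since $0\le f_t\le\nu K$, we get $\mathbb E_tf_t(a_t)\ge P_t-\varepsilon\nu K$.

By antisymmetry,
$$\sum_m\langle p_t^{(m)},g_t^{(m)}\rangle=\sum_m\langle p_t^{(m)},r_t^{(m)}\rangle-\nu\sum_{m,j\in A_t}\big\langle s_t^{(m,j)},\,p_t^{(m)}-p_t^{(j)}\big\rangle .$$
If two numbers have different codes, the codes order them correctly. If the codes are equal, the numbers differ by less than $2^{-L}$. Each inner product in the last sum is thus at least $\|p_t^{(m)}-p_t^{(j)}\|_1-N2^{-L}$, and $N2^{-L}\le1/T$. Hence
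$$\mathbb E_tf_t(a_t)\ \ge\ \sum_m\langle p_t^{(m)},g_t^{(m)}\rangle-\frac{M^2}T-\varepsilon\nu K. \tag{6}$$

**Step 3. Analyze the local updates.** Fix an agent and drop its superscript. Put $w_t(\pi)=z_t(\pi)-z_t(\pi_0)$, and let $p_{\rm init}$ be the initial distribution. The final probability of $\pi$ is at most one, so
$$0\ \ge\ \ln p_{\rm init}(\pi)+\sum_t\ln\Big(1+\frac{w_t(\pi)}c\Big)-\sum_t\ln\Big(1+\frac{\langle p_t,w_t\rangle}c\Big).$$
Using $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$, we obtain
$$\sum_t\big(z_t(\pi)-\langle p_t,z_t\rangle\big)\ \le\ c\ln\frac1{p_{\rm init}(\pi)}+\frac1c\sum_tw_t(\pi)^2. \tag{7}$$

If $\pi=\pi_0$, then $w_t(\pi)=0$ and $p_{\rm init}(\pi)\ge1-1/T$. The right side of (7) is at most $2c/T$.

If $\pi\ne\pi_0$, then $w_t(\pi)\ne0$ only in a probe with $\rho\in\{\pi,\pi_0\}$. So $\mathbb E\sum_tw_t(\pi)^2\le2\varepsilon n/N=2c^2$, and the right side of (7) has expectation at most $c(L+2)$.

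Take expectations in (7), apply Lemma 2, multiply by $JN/\varepsilon=Jn/c^2$, and sum over the agents. This gives
$$\mathbb E\sum_t\sum_m\big(g_t^{(m)}(\pi)-\langle p_t^{(m)},g_t^{(m)}\rangle\big)\ \le\ MJ+MJ(L+2)\frac nc\,\mathbb 1\{\pi\ne\pi_0\}.$$
Together with (4) and (6), this proves (2), because $\varepsilon n=Nc^2$ and $MJ+M^2\le D$.

**Step 4. Tune $c$.** The identity table gives $f_t(\cdot\,;\mu)=Kf_t(\cdot\,;\theta)$. The stated choice of $c$ satisfies $T/c\le2N^{1/3}T^{2/3}$. If $c\ge2$, it also satisfies $Nc^2\le N^{1/3}T^{2/3}$. Since $K\le D$, (3) follows from (2). ∎

## 4 LEADER-COORDINATED ALGORITHM

We now assume $S\ge24MKL$. For smaller $S$, (3) already implies the upper bound of Theorem 1.

### 4.1 `Margin`: Scheduling Meetings by the Size of the Lead

Agent 1 is the leader, whether or not it is active. At a *meeting*, every follower sends its history to the leader and receives one reply. This takes fewer than $2M$ messages. The leader then knows all past active sets. It also knows the number $n_k$ of clean pulls of each arm and their average reward $\hat\mu_k$.

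Set $\kappa=10KD$, $\lambda=2L$, and
$$c=\max\Big\{1,\Big\lfloor\Big(\frac T{NS^2}\Big)^{1/3}\Big\rfloor\Big\},\qquad b=\sqrt T+\frac{32MKL^2\kappa\,T}{cS}.$$

**Algorithm 2: `Margin`**

*Warm-up.* In each of the first $T_0=\min\{T,\lceil2MK(b+4\lambda)\rceil\}$ slots, draw a uniform pair $(m,k)$ from the shared seed. Agent $m$ selects $k$ and all others select $k+1$.

The remaining slots are divided into *blocks*, which are grouped into *epochs*. A block that starts at slot $t$ begins with a meeting, at which the leader proceeds as follows.

1. If this is the first meeting, or if $n_k>2\bar n_k$ for some arm $k$, open a new epoch. To do so, set $t_0=t$ and, for every $k$,
$$\bar n_k=n_k,\qquad u_k=\min\Big\{1,\big(\sqrt{\hat\mu_k}+\sqrt{\lambda/\bar n_k}\big)^2\Big\},$$
with $u_k=1$ if $\bar n_k=0$. Also draw fresh independent exponential variables $Z(\pi)$, $\pi\in\Pi$, of mean $b$.
2. Compute the scores
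$$G_t(\pi)=Z(\pi)+\sum_{s=t_0}^{t-1}f_s(\pi;u).$$
Let $\pi_0$ have the largest score. Let $\delta_t$, the *margin*, be the difference between the two largest scores.
3. Let $\ell_t$ be the largest power of two that divides $t-t_0$ and is at most
$$\max\big\{1,\ \min\{c\delta_t/\kappa,\ cb/\kappa,\ T\}\big\}.$$
Here $1$ is a power of two, and every power of two divides $0$.
4. Send $(\pi_0,\ell_t,u)$ to the followers.

The agents then run `Tacit`$(\min\{\ell_t,T-t+1\},\pi_0,c,W)$ with $W(k,k')=u_k/u_{\max}$, where $u_{\max}=\max_ku_k$. This run forms the block. We call $\ell_t$ its *nominal length*.

### 4.2 Theoretical Analysis of `Margin`

The meeting times depend on $Z$, so they could fall disproportionately at times when the margin is small. The divisibility rule lets us charge every short block to a small margin on a fixed grid.

**Lemma 4.** *Given the history before an epoch's variables $Z$ are drawn, the expected number of blocks in that epoch is at most $3+4L\kappa T/(cb)$.*

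The proof is in Appendix B.

**Theorem 5.** *Let $M,K\ge2$ and $S\ge24MKL$. For all means and schedules, `Margin` satisfies $C(T)\le S$ and*
$$R(T)=O\Big(K^3D^2L^2\sqrt T+MK^4DL^4\min\Big\{\frac TS,\ \Big(\frac{NT^2}S\Big)^{1/3}\Big\}\Big),$$
*with an absolute implied constant.*

**Discussion.** Theorems 3 and 5 prove the upper bound of Theorem 1. For $S\ge\sqrt T$, the regret is $\mathrm{poly}(M,K,\log T)\sqrt T$.

The exponent $1/3$ arises as follows, ignoring factors in $M$, $K$ and $\log T$. The perturbation costs $b$. There are $S\approx T/(cb)$ blocks, and the probes in each cost $c^2$. Balancing $b$ with $Sc^2$ gives $b^3\approx T^2/S$.

#### 4.2.1 Detailed Proof of Theorem 5

The choice of $c$ gives
$$SNc^2\,\mathbb 1\{c\ge2\}\le\frac T{cS}\le b,\qquad c^2\le b,\qquad \frac T{cS}\le\min\Big\{\frac TS,\ 2\Big(\frac{NT^2}S\Big)^{1/3}\Big\}. \tag{8}$$

**Step 1. Bound the communication.** When arm $k$ opens an epoch for the $i$-th time, $n_k\ge2^i-1$. Since $n_k\le T$, there are at most $1+KL\le2KL$ epochs. By Lemma 4, the expected total number $\beta$ of blocks satisfies
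$$\beta\le6KL+\frac{8KL^2\kappa T}{cb}\le\min\Big\{\frac S{2M},\ 14KL^2\kappa\sqrt T\Big\}. \tag{9}$$
Hence $C(T)\le2M\beta\le S$.

**Step 2. Control the estimates.** If $T_0=T$, the regret is at most $KT_0$. If $\max_k\mu_k<\lambda/b$, it is at most $KT\lambda/b\le K\lambda\sqrt T$. Both bounds suffice, so assume that neither case holds.

Call an epoch *good* if, at its start, every arm has $\bar n_k\ge b$ and $|\sqrt{\hat\mu_k}-\sqrt{\mu_k}|\le\sqrt{\lambda/\bar n_k}$.

Each warm-up slot independently gives arm $k$ a clean pull with probability at least $1/(MK)$. By the Chernoff bound, arm $k$ has fewer than $b$ clean pulls after the warm-up with probability at most $e^{-\lambda}$.

Whether a pull is clean is determined before its reward is drawn. We may therefore regard the clean rewards of each arm as successive entries of an i.i.d. sequence. The Chernoff bound and the inequality $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$ show that the second condition fails with probability at most $2e^{-\lambda}$ for each arm and sample size.

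Thus all epochs are good except with probability $(K+2KT)e^{-\lambda}\le2/T$. Epochs that are not good contribute at most $2K$ to the regret.

In a good epoch, $\sqrt{\mu_k}\le\sqrt{u_k}\le\sqrt{\mu_k}+2\sqrt{\lambda/\bar n_k}$. Therefore
$$0\le u_k-\mu_k\le4\sqrt{\lambda/\bar n_k},\qquad u_{\max}\le2\max_k\mu_k+8\lambda/b\le10K\nu. \tag{10}$$

**Step 3. Bound the regret measured with $u$.** Consider a block $[t,t')$ of a good epoch. Condition on the history at its start, including $Z$. Put $\Phi_t=\max_\pi G_t(\pi)$, and let $\pi$ maximize $G_{t'}$, computed with this epoch's $u$ and $Z$. Because the schedule is oblivious, the conditioning fixes $\pi$. We have
$$\Phi_{t'}-\Phi_t\ \le\ \sum_{s=t}^{t'-1}f_s(\pi;u)-\delta_t\,\mathbb 1\{\pi\ne\pi_0\}.$$
The table used in this block gives $\theta=\nu u/u_{\max}$. Multiply (2) by $u_{\max}/\nu$, which is at most $10K$ by (10). The last term of (2) becomes at most
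$$\frac{\kappa\ell_t}c\,\mathbb 1\{\pi\ne\pi_0\}\le\kappa+\delta_t\,\mathbb 1\{\pi\ne\pi_0\}.$$
The margin cancels. With the expectation conditioned as above, we get
$$\Phi_{t'}-\Phi_t\ \le\ \mathbb E\sum_{s=t}^{t'-1}f_s(a_s;u)+KNc^2\,\mathbb 1\{c\ge2\}+2\kappa. \tag{11}$$

Let $\pi^*$ be the best fixed assignment for $\mu$ over the whole horizon. Within one epoch, the left sides of (11) add up to at least $\sum_sf_s(\pi^*;u)-\max_\pi Z(\pi)$. Also $\mathbb E\max_\pi Z(\pi)\le b(1+\ln N)\le2Lb$. Whether a block exists, and whether its epoch is good, are determined at its start. We can therefore sum (11) and take expectations:
$$\mathbb E\sum_{s\text{ in good epochs}}\big(f_s(\pi^*;u)-f_s(a_s;u)\big)\le4KL^2b+\beta\big(KNc^2\,\mathbb 1\{c\ge2\}+2\kappa\big). \tag{12}$$

**Step 4. Return to the true means.** In a good epoch, $f_s(\pi^*;\mu)\le f_s(\pi^*;u)$. Arm $k$ receives at most $\bar n_k$ clean pulls in the epoch before its last block, and at most $cb$ in that block. By (10) and (8), the slots of the epoch satisfy
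$$\sum_s\big(f_s(a_s;u)-f_s(a_s;\mu)\big)\le\sum_k4\sqrt{\frac{\lambda}{\bar n_k}}\,(\bar n_k+cb)\le4K\sqrt\lambda\big(\sqrt T+c\sqrt b\big)\le8K\sqrt\lambda\,b.$$
Add this bound over at most $2KL$ epochs, and include the warm-up, the epochs that are not good, and (12). Using (8) and (9), we obtain
$$R(T)\le KT_0+2K+16K^2L\sqrt\lambda\,b+4KL^2b+Kb+28KL^2\kappa^2\sqrt T.$$
Since $M\le L$, this is $O(K^2L^2b+KL^2\kappa^2\sqrt T)$. Substituting $b$ and $\kappa$ and applying the last inequality of (8) completes the proof. ∎

## 5 COMMUNICATION LOWER BOUND

**Theorem 6.** *Let $M\ge5$ and $K\ge2$, and let the means $\mu=(\frac12,0,\dots,0)$ be known to the agents. Let $S\ge0$ be an integer. Suppose that, for every schedule, the expected number of slots in which an algorithm sends any message is at most $S$. Then for some schedule,*
$$R(T)\ge\frac1{1700}\max\Big\{\sqrt T,\ \frac{T^{2/3}}{(S+1)^{1/3}}\Big\}.$$

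The theorem charges only one unit for an unlimited exchange among all agents. It therefore implies the lower bound of Theorem 1, and it also applies to broadcasts.

**Proof idea.** Two pairs of agents each decide which member uses the good arm. If both pairs match a hidden sign, they collide slightly less often with a fifth agent, the *bystander*. The pairs can learn about the sign without messages only when the bystander leaves the good arm. Each such slot costs a constant and carries information of order $q^2$, where $q$ is the rate at which a pair member and the bystander are active together.

A single decision maker could turn a small amount $\iota$ of information into an advantage of order $\sqrt\iota$. Two pairs that must agree cannot, because reacting to noisy observations makes them disagree. We show that their advantage is only $O(\iota)$.

### 5.1 The Hard Schedules

Name five agents $(1,+),(1,-),(2,+),(2,-)$ and $o$. Agents $(i,+)$ and $(i,-)$ form *pair $i$*, and $o$ is the bystander. Any further agents are never active. For $\sigma\in\{+,-\}$ and $0<q\le1/40$, define a law $\mathcal D_\sigma$ on active sets:

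| Active set | Probability of each |
|---|---|
| $\{(i,s)\}$, for each of the four pair members | $1/10$ |
| $\{(i,+),(i,-)\}$, for $i=1,2$ | $1/5$ |
| $\{o\}$ | $1/5-3q$ |
| The *rare* sets $\{o,(1,\sigma),(2,\sigma)\}$, $\{o,(1,-\sigma)\}$, $\{o,(2,-\sigma)\}$ | $q$ |

An agent is *on* if it selects arm 1, and *off* otherwise. An assignment is *proper* if $o$ is on and exactly one member of each pair is on. Let $I_i^\sigma(\pi)$ indicate that $(i,\sigma)$ is on and $(i,-\sigma)$ is off.

The expected reward $v_\sigma(\pi)$ under $\mathcal D_\sigma$ is half the probability that exactly one active agent is on. We compute this probability in two cases.

- For proper $\pi$, the sets that are not rare contribute $4/5-3q$. A rare set contributes $q$ exactly when all its pair members are off. Two rare sets do so if $I_1^\sigma I_2^\sigma=1$, and one does otherwise.
- For improper $\pi$, the sets that are not rare contribute at most $4/5-3q-1/10$. The rare sets contribute at most $3q$.

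With $V=2/5-q$, it follows that
$$v_\sigma(\pi)\ \le\ V+\frac q2\,I_1^\sigma(\pi)I_2^\sigma(\pi)-\frac1{40}\,\mathbb 1\{\pi\text{ is improper}\}, \tag{13}$$
with equality for proper $\pi$.

Choose an integer $1\le B\le T$, and put $\ell=\lfloor T/B\rfloor$ and $q=\ell^{-1/3}/40$. Divide the first $B\ell$ slots into $B$ *segments* of length $\ell$. Each segment receives an independent uniform sign $\sigma$, and its active sets are drawn independently from $\mathcal D_\sigma$. In any leftover slots, only $o$ is active. The whole schedule is drawn before play.

### 5.2 Weak Signals Do Not Help Two Pairs Agree

Fix a segment and number its slots $1,\dots,\ell$. Condition on the history $H$, which consists of all the agents' shared and private randomness and everything that happened through the message stage of slot 1. The segment's sign is independent of $H$. Write $\mathbb P_\sigma$ and $\mathbb E_\sigma$ for probability and expectation given $H$ and the sign $\sigma$.

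Let $\mathcal E$ be the event that a message is sent in one of the slots $2,\dots,\ell$. Let $Q$ be the number of slots of the segment in which $a_t$ is improper.

**Lemma 7.** *For each slot $t$ of the segment, there are numbers $\varphi_{i,t}^\sigma\ge0$, determined by $H$, such that $\varphi_{i,t}^++\varphi_{i,t}^-\le1$ for $i=1,2$ and*
$$\mathbb E_\sigma\big[I_1^\sigma(a_t)I_2^\sigma(a_t)\big]\ \le\ \frac{\varphi_{1,t}^\sigma+\varphi_{2,t}^\sigma}2+45q^2\,\mathbb E_\sigma Q+\mathbb P_\sigma(\mathcal E).$$

*Proof.* **Step 1. Define a reference law for each pair.** Let $U_{i,r}$ record which members of pair $i$ are active in slot $r$, and their rewards. As long as no new message is sent, the pair's selections in slot $r$ are a function of $U_{i,1},\dots,U_{i,r-1}$.

Suppose that $o$ is on in slot $r$. Then a pair member in a rare set receives zero, whether it is on or off. Given the past, $U_{i,r}$ has the following law.

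- With probability $1/10+q$, agent $(i,s)$ is the only active member of its pair. The probability that this happens and the agent receives reward 1 is $\frac1{20}\mathbb 1\{(i,s)\text{ is on}\}$.
- With probability $1/5$, both members are active. Their rewards then depend only on their own selections and the fresh arm rewards.
- Otherwise, neither member is active.

This law depends on neither $\sigma$ nor the other pair. Using it in every slot, with no messages, defines the *reference law* of the sequence $(U_{i,r})_r$.

Suppose instead that $o$ is off. The only change is that, for each member $(i,s)$ that is on, mass at most $q/2$ moves from the outcome "only $(i,s)$ active, reward 0" to the outcome "only $(i,s)$ active, reward 1". The latter outcome already has positive reference probability.

Fix $t$ and $\sigma$. For $0\le r\le t-1$, let $F_{i,r}$ be the reference probability that pair $i$ has $I_i^\sigma=1$ in slot $t$, given $U_{i,1},\dots,U_{i,r}$. We evaluate this function on the actual observations. Put $\varphi_{i,t}^\sigma=F_{i,0}$. The reference law is the same for both signs, and the events $I_i^+=1$ and $I_i^-=1$ are disjoint. Hence $\varphi_{i,t}^++\varphi_{i,t}^-\le1$.

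**Step 2. Bound the drift of a potential.** Define
$$\Psi_r=\frac{F_{1,r}+F_{2,r}}2-\frac{(F_{1,r}-F_{2,r})^2}2 .$$
This is nonnegative, because both $F_{i,r}$ lie in $[0,1]$.

Consider a slot $1\le r\le t-1$ such that no message is sent in slots $2,\dots,r$. Condition on everything through its message stage, which fixes $a_r$. Put $\xi_i=F_{i,r}-F_{i,r-1}$. Expanding the square gives
$$\Psi_r-\Psi_{r-1}=\gamma_1\xi_1+\gamma_2\xi_2-\tfrac12(\xi_1-\xi_2)^2,$$
where $\gamma_1,\gamma_2$ are fixed by the conditioning and $|\gamma_i|\le3/2$.

If $(i,s)$ is on, let $\alpha_{i,s}$ be the absolute difference between the values of $F_{i,r}$ after the two outcomes "only $(i,s)$ active, reward 1" and "only $(i,s)$ active, reward 0". If it is off, let $\alpha_{i,s}=0$. Under the reference law, $\xi_i$ has mean zero. By Step 1, its actual conditional mean satisfies
$$|\mathbb E\,\xi_i|\le\frac q2\,(\alpha_{i,+}+\alpha_{i,-})\,\mathbb 1\{o\text{ is off}\}.$$

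Now suppose that the active set is exactly $\{(i,s)\}$, which has probability $1/10$. The other pair observes that neither of its members is active, so its increment is fixed. If $(i,s)$ is on, then $\xi_1-\xi_2$ takes two equally likely values at distance $\alpha_{i,s}$. Its second moment given this active set is therefore at least $\alpha_{i,s}^2/4$. The four events are disjoint, so
$$\mathbb E(\xi_1-\xi_2)^2\ge\frac1{40}\sum_{i,s}\alpha_{i,s}^2 .$$
Combining the last two bounds and maximizing over each $\alpha_{i,s}$ gives
$$\mathbb E[\Psi_r-\Psi_{r-1}]\le\sum_{i,s}\Big(\frac{3q}4\alpha_{i,s}\,\mathbb 1\{o\text{ is off}\}-\frac{\alpha_{i,s}^2}{80}\Big)\le45q^2\,\mathbb 1\{o\text{ is off}\}. \tag{14}$$

**Step 3. Stop at the first message.** Let $\tau$ be the largest $r\in\{0,\dots,t-1\}$ such that no message is sent in slots $2,\dots,r$. The event $\{\tau\ge r\}$ is determined by the end of the message stage of slot $r$. Every slot in which $o$ is off is improper. Summing (14) therefore gives
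$$\mathbb E_\sigma\Psi_\tau\le\Psi_0+45q^2\,\mathbb E_\sigma Q.$$
Outside $\mathcal E$, we have $\tau=t-1$ and $F_{i,t-1}=I_i^\sigma(a_t)$, so $\Psi_\tau=I_1^\sigma(a_t)I_2^\sigma(a_t)$. Since $\Psi_\tau\ge0$ always,
$$I_1^\sigma(a_t)I_2^\sigma(a_t)\le\Psi_\tau+\mathbb 1_{\mathcal E}.$$
Finally, $\Psi_0\le(\varphi_{1,t}^\sigma+\varphi_{2,t}^\sigma)/2$. ∎

### 5.3 Detailed Proof of Theorem 6

**Step 1. Bound the algorithm's reward.** Given the sign and the past, the expected reward in slot $t$ is $v_\sigma(a_t)$. Sum (13) over a segment and apply Lemma 7. The coefficient of $\mathbb E_\sigma Q$ is
$$\frac{45}2q^3\ell-\frac1{40}<0,$$
so that term can be dropped. The average of $(\varphi_{1,t}^\sigma+\varphi_{2,t}^\sigma)/2$ over $\sigma$ is at most $1/2$. After averaging over $\sigma$ and $H$, the expected reward in the segment is at most
$$\ell V+\frac{q\ell}2\Big(\frac12+\mathbb P(\mathcal E)\Big).$$
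Let $S'$ be the sum of $\mathbb P(\mathcal E)$ over the segments. Then $S'\le S$, and $S'=0$ if $\ell=1$.

**Step 2. Bound the benchmark.** Let $\Sigma$ be the sum of the $B$ signs, viewed as $\pm1$. Choose a proper assignment in which both pairs match the majority sign. By the equality case of (13), its expected reward over the segments, given the signs, is
$$B\ell V+\frac{q\ell}2\cdot\frac{B+|\Sigma|}2 .$$
It also earns the largest possible expected reward in the leftover slots. By Hölder's inequality,
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\sqrt{B/3}.$$
Since $q\ell/2=\ell^{2/3}/80$, the regret averaged over the random schedule is at least
$$\frac{\ell^{2/3}}{80}\Big(\frac12\sqrt{\frac B3}-S'\Big). \tag{15}$$
Some fixed schedule has at least this regret.

**Step 3. Choose $B$.** Taking $B=T$ gives $\ell=1$ and $S'=0$, so (15) is at least $\sqrt T/280$.

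If $48(S+1)^2\le T$, we may also take $B=48(S+1)^2$. Then $\ell\ge T/(96(S+1)^2)$, and (15) is at least
$$\frac{\ell^{2/3}(S+1)}{80}\ge\frac{T^{2/3}}{1700\,(S+1)^{1/3}}.$$
If $48(S+1)^2>T$, then $T^{2/3}(S+1)^{-1/3}<2\sqrt T$, and the first choice already suffices. ∎

With $S=0$ and $B=1$, (15) shows that regret $\Omega(T^{2/3})$ is unavoidable without messages even when the active sets are i.i.d. across slots.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For fixed $M\ge5$ and $K\ge2$, we determined the minimax regret of asynchronous agents with unobserved collisions at every message budget, up to logarithmic factors. Arbitrary activation never prevents learning. However, the constant communication that suffices without collisions no longer gives optimal regret: matching a centralized learner takes about $\sqrt T$ messages.

Several questions remain open. We do not know whether the factor $K^{M/3}$ is necessary for small budgets, or whether the same rate is tight for $M\le4$. Our upper bounds still hold if collisions are announced, or if the benchmark must give the agents distinct arms. Our lower bound covers neither variant, and better rates may be possible there. Finally, `Margin` sends whole histories, and the trade-off measured in bits is unknown.

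## A DEFERRED PROOFS FOR THE FULLY DISTRIBUTED ALGORITHM

### A.1 Proof of Lemma 2

Fix an agent $m$ and an assignment $\pi$, and condition on the earlier slots.

*Value probes.* A value probe with $\rho=\pi$ has probability $\varepsilon/(JN)$. Adding the same $k$ to every agent's arm preserves all collisions. The mean of $z_t^{(m)}(\pi)$ in such a probe is therefore
$$\chi_t^{(m)}(\pi)\cdot\frac1K\sum_kW\big(\pi(m),\pi(m)+k\big)\,\mu_{\pi(m)+k}=r_t^{(m)}(\pi;\theta).$$

*Comparison probes.* Fix $j\ne m$ and a level $l$. A comparison probe with $\rho=\pi$, pair $(m,j)$ and level $l$ has probability
$$\frac{\varepsilon(J-1)}{J}\cdot\frac1{N\,M(M-1)L}=\frac{4\varepsilon}{JN}.$$
Only $j$ can collide with $m$ in this probe. Averaging over $k$ and the reward gives
$$\mathbb E\big[Y_t^{(m)}\mid h\big]=\nu\,\mathbb 1\{m\in A_t\}\Big(1-\mathbb 1\{j\in A_t\}\frac{1-h(y)}2\Big).$$
We have $\mathbb E\,h(x')=0$ and $\mathbb E[h(x')h(y)]=\mathbb 1\{x'=y\}$. So the mean of $z_t^{(m)}(\pi)$ in this probe is
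$$-\frac\nu2\,\mathbb 1\{m,j\in A_t\}\,(2x_l-1)\,\mathbb 1\{x'=y\}.$$
The equality $x'=y$ holds exactly when the two codes first differ at position $l$. In that case $2x_l-1=s_t^{(m,j)}(\pi)$. If the codes are equal, no level contributes and $s_t^{(m,j)}(\pi)=0$. Summing over $l$ and $j$, the comparison probes contribute
$$-\frac{\varepsilon}{JN}\cdot2\nu\,\mathbb 1\{m\in A_t\}\sum_{j\in A_t}s_t^{(m,j)}(\pi).$$
Adding the two contributions proves the lemma. ∎

### A.2 Proof of Inequality (5)

Let $p$ and $p'$ be the two distributions, and put $d=\|p-p'\|_1/2$. The variable $e(\pi)/p(\pi)$ is exponential with rate $p(\pi)$, so the minimizer has law $p$.

Both minimizers equal $\pi$ when, for every $\rho$,
$$e(\rho)\ge e(\pi)\max\Big\{\frac{p(\rho)}{p(\pi)},\frac{p'(\rho)}{p'(\pi)}\Big\}.$$
Integrating over $e(\pi)$ shows that this event has probability
$$\Big(\sum_\rho\max\Big\{\frac{p(\rho)}{p(\pi)},\frac{p'(\rho)}{p'(\pi)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{p(\pi),p'(\pi)\}}{1+d}.$$
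Summing over $\pi$, the minimizers agree with probability at least $(1-d)/(1+d)\ge1-2d$. ∎

## B DEFERRED PROOF FOR THE LEADER-COORDINATED ALGORITHM

*Proof of Lemma 4.* Use this epoch's $u$ and $Z$ to define $G_t$ and $\delta_t$ for every $t_0\le t\le T$, even after the epoch ends. Under the conditioning, each $G_t(\pi)-Z(\pi)$ is deterministic.

For every real $v$ and every $y>0$,
$$\mathbb P(Z(\pi)\ge v+y)\ge e^{-y/b}\,\mathbb P(Z(\pi)\ge v).$$
Condition on the other perturbations. The probability that $\pi$ leads by at least $y$ is then at least $e^{-y/b}$ times the probability that it leads. Summing over $\pi$ gives, for each fixed $t$,
$$\mathbb P(\delta_t<y)\le1-e^{-y/b}\le y/b. \tag{16}$$

Let $\ell_{\max}$ be the largest power of two that is at most $\max\{1,\min\{cb/\kappa,T\}\}$. The number of blocks of nominal length $\ell_{\max}$ is at most
$$\lceil T/\ell_{\max}\rceil\le3+\frac{2\kappa T}{cb}.$$

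Now fix a power of two $\ell<\ell_{\max}$. With time measured from $t_0$, the blocks at their nominal lengths are disjoint dyadic intervals. Take a block of nominal length $\ell$, and let $t'$ be the first slot of its dyadic parent, which has length $2\ell$.

The block containing $t'$ cannot have nominal length $2\ell$ or more, since it would then cover the parent. It therefore starts at $t'$ and has nominal length at most $\ell$. But $2\ell$ divides $t'-t_0$, and $2\ell\le\ell_{\max}$. The rule for choosing lengths then forces $\delta_{t'}<2\ell\kappa/c$.

The possible values of $t'$ form a fixed grid of at most $\lceil T/(2\ell)\rceil\le T/\ell$ slots, and each accounts for at most two blocks of nominal length $\ell$. By (16), the expected number of these blocks is at most
$$2\cdot\frac T\ell\cdot\frac{2\ell\kappa}{cb}=\frac{4\kappa T}{cb}.$$
There are at most $\log_2T\le L-1$ powers of two below $\ell_{\max}$. Summing over them and adding the blocks of nominal length $\ell_{\max}$ proves the lemma. ∎
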